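# Sequential versus Fixed Designs for Functional Polynomial Regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We consider the prediction of a response that follows a known functional polynomial regression of order $p$ on a Gaussian predictor process, which is observed at a few times with Gaussian errors. We ask how much is gained when each time may depend on the subject's earlier measurements. In the linear model nothing is gained. We show that every sequential design with $N$ measurements is matched by a design with $C_pN^p$ random times drawn independently of the subject. The mean squared prediction error does not increase, the same design serves all polynomials of order $p$, and $C_p$ depends only on $p$. No smaller order than $N^p$ holds uniformly over models. When exact linear scores replace the point measurements, the sharp order for a given polynomial is $N^{p-1}$, and the sharp number in the quadratic case is $2N-1$. For a single quadratic model with nondegenerate covariance, sequential sampling improves the error by a factor of at most $\pi/2$ in the limit $N\to\infty$.

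*Some key words:* Adaptive Sampling; Functional Data Analysis; Gaussian Process; Optimal Design; Polynomial Regression; Prediction.

## 1. INTRODUCTION

In many longitudinal studies a trajectory can be measured only a few times, and the measurements are used to predict a scalar response. Yao & Müller (2010) extended the functional linear model to quadratic and higher order polynomials. They showed how to predict from sparse data when the predictor is Gaussian and the measurement times are independent of it. Their prediction formula involves the conditional covariance of the principal component scores, and it has a consequence that is absent in the linear model: the accuracy of a prediction depends on the values observed, and not only on where they were observed. It may therefore pay to choose each measurement after seeing the previous ones. We determine how large this gain can be.

For linear regression the answer is classical. Adaptive choice of a given number of observations does not improve the prediction of a linear functional of a Gaussian process, with or without Gaussian noise (Kadane et al., 1988; Traub et al., 1988). Accordingly, Ji & Müller (2017) construct optimal longitudinal designs for the linear model among fixed designs. Krieg et al. (2024) bound the gain from adaption for linear operators under a worst case criterion. For nonlinear targets, leading constants of adaptive and fixed designs have been compared as the number of observations diverges, for stochastic differential equations by Müller-Gronbach (2004) and for finitely many parameters in arXiv:2502.06076. We know of no general comparison for polynomial functionals at a finite number of measurements.

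Our main result extends the linear theorem to every order: $N$ sequential measurements are worth at most $C_pN^p$ measurements planned in advance, and this order is attained. The bound does not involve the covariance function, the number of principal components, the regression kernels or the error variance.

Two observations underlie the proof. First, a polynomial that is well predicted sequentially has a Hessian of nearly low rank, which confines its gradient approximately to a fixed subspace. This settles the problem up to a constant factor in the error. Second, a sequential design explains at most $C_pN^{p-1}$ times as much variance as the best single linear index. This allows the constant factor to be removed.

## 2. DESIGNS FOR FUNCTIONAL POLYNOMIAL REGRESSION

### 2·1. *Model and prediction error*

The following assumptions hold throughout.

(A1) The process $X$ on $[0,1]$ is Gaussian with continuous paths. The measurements are $U_j=X(T_j)+\varepsilon_j$, where the errors are independent $N(0,\sigma^2)$, $\sigma>0$, and independent of $(X,Y)$.

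(A2) With $X^c=X-EX$, the regression $F=E(Y\mid X)$ belongs to the class $\mathcal P_p$ of variables
$$
F=\alpha+\sum_{k=1}^p\int\gamma_k(t_1,\ldots,t_k)X^c(t_1)\cdots X^c(t_k)\,dt_1\cdots dt_k \tag{1}
$$
with symmetric square integrable kernels.

We study the population design problem, so all model components are regarded as known. A *sequential design* of length $N$ sets $T_j=\tau_j(U_1,\ldots,U_{j-1})$ for Borel functions $\tau_1,\ldots,\tau_N$. The times need not be ordered. A *fixed design* has constant times. An *independent design* draws the times at random, independently of the trajectory and the errors, as in the sampling model of Yao & Müller (2010).

The best predictor under a design $\mathcal D$ is $E(F\mid\text{data})$. Its mean squared error for $Y$ exceeds $E\,\mathrm{var}(Y\mid X)$ by
$$
e(F,\mathcal D)=E\,\mathrm{var}(F\mid\text{data}).
$$
Let $e_{\rm seq}(N)$ and $e_{\rm fix}(N)$ be the infima of this quantity over sequential and fixed designs of length $N$. Randomization lowers neither infimum.

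### 2·2. *From linear to quadratic regression*

Under any of these designs, $X$ is conditionally Gaussian given the data. Its conditional covariance operator $\Omega$ depends only on the realized times. Define the gradient of (1),
$$
g(t)=\sum_{k=1}^p k\int\gamma_k(t,t_2,\ldots,t_k)X^c(t_2)\cdots X^c(t_k)\,dt_2\cdots dt_k,
$$
and let $\bar g=E(g\mid\text{data})$. For $p\le2$, with $(\cdot,\cdot)$ the inner product of $L^2[0,1]$,
$$
\mathrm{var}(F\mid\text{data})=(\bar g,\Omega\bar g)+2\,\mathrm{tr}(\gamma_2\Omega\gamma_2\Omega).
$$
In the linear model $\bar g=\gamma_1$, so the best times can be found in advance. In the quadratic model $\bar g=\gamma_1+2\gamma_2E(X^c\mid\text{data})$, and the early measurements indicate where the later ones will be useful.

### 2·3. *Designs based on scores*

Regression on principal components or partial least squares components summarizes a trajectory by linear scores. Let $\xi_k$ be the functional principal component scores of $X$. A *score design* observes, without error, $N$ linear combinations of $\xi_1,\ldots,\xi_d$, where $d$ is finite but arbitrary. The coefficients are either fixed or Borel functions of the combinations already observed. We denote the corresponding minimal errors by $e^*_{\rm fix}(N)$ and $e^*_{\rm seq}(N)$.

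## 3. THEORETICAL PROPERTIES

### 3·1. *Point measurements*

In what follows, $C_p$ is an integer that depends only on $p$.

**THEOREM 1.** *Under (A1), for every sequential design $\mathcal D$ of length $N$ there is an independent design $\mathcal D'$ of length $C_pN^p$ such that*
$$
e(F,\mathcal D')\le e(F,\mathcal D)\qquad\text{for all }F\in\mathcal P_p .
$$
*In particular, under (A2), $e_{\rm fix}(C_pN^p)\le e_{\rm seq}(N)$.*

Since $\mathcal D'$ does not depend on $F$, it also matches $\mathcal D$ for recovering the trajectory in integrated squared error, and for predicting every product of at most $p$ scores. The theorem asserts the existence of $\mathcal D'$, and we have not tried to make $C_p$ small. The next result shows that the exponent cannot be lowered.

**THEOREM 2.** *Let $p\ge2$, $p-1\le K<N$, $\sigma>0$ and $\delta>0$, and put $M_0=(N-K)\binom K{p-1}$. There are a Gaussian process with infinitely differentiable paths and an $F\in\mathcal P_p$ with variance one such that*
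$$
e_{\rm seq}(N)\le\delta,\qquad e_{\rm fix}(M)\ge1-M/M_0-\delta\quad\text{for all }M.
$$

For $N\ge2p$ the choice $K=\lceil N/2\rceil$ gives $M_0\ge\{N/(2p)\}^p$, and for $p=2$ it gives $M_0=\lfloor N^2/4\rfloor$. Thus $N$ sequential measurements can explain almost all of a quadratic regression, while no fixed design of length $N^2/8$ explains much more than half. The model in Theorem 2 depends on $N$ and has a large signal to noise ratio.

### 3·2. *Scores*

With arbitrary scores the exponent drops by one, and the quadratic case has an exact answer.

**THEOREM 3.** *Under (A1) and (A2), $e^*_{\rm fix}(C_pN^{p-1})\le e^*_{\rm seq}(N)$. If $p=2$, then*
$$
e^*_{\rm fix}(2N-1)\le e^*_{\rm seq}(N).
$$
*Both bounds are sharp. For $N\ge p\ge2$ there is a model with $\mathrm{var}(F)=1$, $e^*_{\rm seq}(N)=0$ and $e^*_{\rm fix}(M)\ge1-M/\binom{N-1}{p-1}$ for all $M$. There is also a quadratic model with $e^*_{\rm seq}(N)=0<e^*_{\rm fix}(2N-2)$.*

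### 3·3. *Many measurements under one model*

The large gains in Theorem 2 do not persist when the model is held fixed and $N$ grows. We use the following nondegeneracy condition.

(A3) The reproducing kernel Hilbert space $\mathcal H$ of $X$ is dense in $C[0,1]$.

**THEOREM 4.** *Under (A1)–(A3), as $N\to\infty$,*
$$
Ne_{\rm fix}(N)\to\sigma^2\Big[\int\{Eg^2(t)\}^{1/2}dt\Big]^2,\qquad
Ne_{\rm seq}(N)\to\sigma^2E\Big\{\int|g(t)|\,dt\Big\}^2 .
$$
*If $p=2$ and $F$ is not constant, then $\lim e_{\rm fix}(N)/e_{\rm seq}(N)\le\pi/2$, and this constant cannot be reduced.*

These limits have the familiar form of optimal allocation constants, as in Müller-Gronbach (2004).

## 4. THE ROLE OF THE MODEL ASSUMPTIONS

Neither the polynomial structure nor Gaussianity can be dropped from Theorem 1. Let $\zeta,\eta_1,\ldots,\eta_J$ be independent standard normal variables, and let $j(\zeta)$ indicate which of $J$ equiprobable intervals contains $\zeta$. Let $X$ consist of disjoint bumps whose heights are large multiples of these variables, and put $F=\eta_{j(\zeta)}$. Two sequential measurements predict $F$ with arbitrarily small error. A fixed design of length $M$ explains at most a fraction $M/J$ of the variance, even if $\zeta$ is disclosed, and $J$ is arbitrary.

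If the heights $\eta_j$ are replaced by $\eta_j1\{j(\zeta)=j\}$, the same conclusions hold. Now $F$ is linear in $X$, but $X$ is not Gaussian.

## APPENDIX

### A1. *Auxiliary results*

Let $Z$ be standard normal in $\mathbb R^d$. Constants $C$ depend only on the degree, and on $\delta$ where it appears. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of square integrable random vectors. For a subspace $V$, let $P_V$ be the orthogonal projection and $E_V=E(\cdot\mid P_VZ)$. For a projection $P$, put $P^\perp=I-P$.

For a polynomial $h$ of degree at most $p$, the Hermite expansion and hypercontractivity (Janson, 1997) give
$$
\mathrm{var}\,h\le E|\nabla h|^2\le p\,\mathrm{var}\,h,\qquad E|\nabla^2h|^2\le p^2\,\mathrm{var}\,h,\qquad E|h|^4\le9^p(E|h|^2)^2. \tag{2}
$$
The last inequality also holds for vector-valued polynomials.

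A *rule* of length $N$ observes $v_1^TZ,\ldots,v_N^TZ$, where $v_j$ is a Borel function of the earlier observations. Let $\mathcal F_j$ be generated by the first $j$ observations, and put $\mathcal F=\mathcal F_N$. Let $V(z)$ be the span of the vectors used on input $z$, and put $P=P_{V(Z)}$.

Gram–Schmidt orthogonalization gives $\mathcal F_{j-1}$-measurable vectors $a_j$, of length one or zero, with $P_j=\sum_{i\le j}a_ia_i^T$ and $P_N=P$. By induction, $Z$ given $\mathcal F_j$ is $N(P_jZ,P_j^\perp)$. Hence $|PZ|^2$ is stochastically at most $\chi^2_N$. Conditional use of (2) gives, with $\kappa^2=E\,\mathrm{var}(h\mid\mathcal F)$,
$$
E|P^\perp\nabla h|^2\le p\kappa^2,\qquad E|P^\perp(\nabla^2h)P^\perp|^2\le p^2\kappa^2,\qquad \|h-E_Vh\|^2\le E|P_V^\perp\nabla h|^2. \tag{3}
$$

The first lemma is a consequence of Theorem 1.1 of Oliveira (2016).

**LEMMA 1.** *Let $x_1,\ldots,x_m$ be independent copies of a random vector $x\in\mathbb R^r$ with $E(u^Tx)^4\le H\{E(u^Tx)^2\}^2<\infty$ for all $u$. If $m\ge C(H,\delta)r$, then $m^{-1}\sum_ix_ix_i^T\ge E(xx^T)/2$ with probability at least $1-\delta$.*

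For a matrix $M$, put $t_r(M)=\min\{|M-M'|^2:\mathrm{rank}\,M'\le r\}$. Jacobians of nearly low rank also appear in the structure theory of Kane (2012). The proof below adapts the random range finder of Halko et al. (2011) to multilinear maps.

**LEMMA 2.** *Let $f:\mathbb R^d\to\mathbb R^{d'}$ be a polynomial map of degree at most $q$ with Jacobian $Df$, and let $r\ge1$. There is a projection $Q$ whose kernel has dimension at most $Cr^q$ and for which $E|Qf(Z)|^2\le C\,Et_r\{Df(Z)\}$.*

*Proof of Lemma 2.* We first treat a symmetric $q$-linear map $A$, $q\ge1$. With independent standard normal $Z_2,\ldots,Z_q$, put $M=A(\cdot,Z_2,\ldots,Z_q)$ and $\theta(A)=Et_\rho(M)$, for an integer $\rho\ge1$. Note that $E|QM|^2=|QA|^2$. We claim that
$$
|QA|^2\le C\theta(A)\quad\text{for some }Q\text{ with }\dim\ker Q\le C\rho^q. \tag{4}
$$
For $q=1$ this follows from the singular value decomposition.

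For $q\ge2$, let $R$ project onto the $\rho$ leading right singular vectors of $M$, so that $|MR^\perp|^2=t_\rho(M)$. Draw further independent standard normal vectors $\omega_1,\ldots,\omega_m$ with $m=C\rho$. By Lemma 1, the event $\mathcal E=\{m^{-1}\sum_iR\omega_i\omega_i^TR\ge R/2\}$ has probability at least $1-\delta$, where $\delta=9^{-q}/16$. On $\mathcal E$, every projection $Q$ satisfies
$$
|QM|^2\le\frac2m\sum_i|QMR\omega_i|^2+t_\rho(M)\le\frac4m\sum_i|QM\omega_i|^2+\frac4m\sum_i|MR^\perp\omega_i|^2+t_\rho(M).
$$
The $(q-1)$-linear maps $A_i=A(\omega_i,\cdot,\ldots,\cdot)$ are symmetric, and $E\theta(A_i)=\theta(A)$. By Markov's inequality we can fix the $\omega_i$ so that, with expectations now over $Z_2,\ldots,Z_q$ only,
$$
\mathrm{pr}(\mathcal E^c)\le4\delta,\qquad \frac1m\sum_iE|MR^\perp\omega_i|^2\le4\theta(A),\qquad\frac1m\sum_i\theta(A_i)\le4\theta(A).
$$
By (2) and the Cauchy–Schwarz inequality, $E(|QM|^21_{\mathcal E^c})\le|QA|^2/2$. Therefore
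$$
|QA|^2\le\frac8m\sum_i|QA_i|^2+34\,\theta(A)
$$
for every $Q$. Taking as $\ker Q$ the sum of the kernels provided for the $A_i$ by induction proves (4).

We prove the lemma by a second induction on $q$. The case $q=0$ is trivial. Let $A(z,\ldots,z)$ be the part of $f$ that is homogeneous of degree $q$, with $A$ symmetric, and put $n=q-1$. If $n=0$, then $Df=A$. Otherwise polarization gives
$$
\sum_{s\in\{-1,1\}^n}s_1\cdots s_n\,Df\Big(n^{-1/2}\sum_is_iZ_{i+1}\Big)=2^nn^{-n/2}q!\,A(\cdot,Z_2,\ldots,Z_q).
$$
Each argument of $Df$ is standard normal. With $\rho=2^nr$ it follows that $\theta(A)\le C\,Et_r(Df)$.

Let $Q_1$ be given by (4), and let $f_q$ be the Hermite component of $f$ of degree $q$. Then $E|Q_1f_q|^2=q!|Q_1A|^2$ and $E|Q_1Df_q|^2=q\,q!|Q_1A|^2$. The map $f'=Q_1(f-f_q)$ has degree at most $q-1$ and satisfies
$$
t_r(Df')\le2t_r(Df)+2|Q_1Df_q|^2.
$$
Let $Q_2$ be the projection provided for $f'$ by induction, and set $\ker Q=\ker Q_1+\ker Q_2$. The identity $Qf=Qf'+QQ_1f_q$ completes the proof. □

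**LEMMA 3.** *Let $h$ be a vector of polynomials of degree at most $p$, and put $\kappa=\|h-E(h\mid\mathcal F)\|$. There are $m\le CN^{p-1}$ inputs $z_i$ such that $V_0=\sum_iV(z_i)$ satisfies $\|h-E_{V_0}h\|\le C\kappa$. If $h$ is scalar, the span of one vector from each $V(z_i)$ suffices.*

*Proof of Lemma 3.* Let $h$ be scalar. The matrix $\nabla^2h-P^\perp(\nabla^2h)P^\perp$ has rank at most $2N$, so (3) gives $Et_{2N}(\nabla^2h)\le p^2\kappa^2$. Lemma 2, applied to $\nabla h$, yields a projection $R$ of rank at most $CN^{p-1}$ with $E|R^\perp\nabla h|^2\le C\kappa^2$.

Draw $m=CN^{p-1}$ independent copies $Z_i$ of $Z$, and put
$$
x_i=R\nabla h(Z_i),\qquad y_i=P_{V(Z_i)}\nabla h(Z_i).
$$
By (3), $E|x_i-y_i|^2\le C\kappa^2$. By (2), Lemma 1 and Markov's inequality, with probability at least $1-2\delta$ we have both $E(x_1x_1^T)\le2m^{-1}\sum_ix_ix_i^T$ and $m^{-1}\sum_i|x_i-y_i|^2\le C\kappa^2$. On this event, any projection $Q$ that annihilates all $y_i$ satisfies
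$$
E|Q\nabla h|^2\le\frac4m\sum_i|Q(x_i-y_i)|^2+2E|R^\perp\nabla h|^2\le C\kappa^2 .
$$
The last part of (3) gives the scalar assertion.

For a vector $h$, apply this argument to $h_u=u^Th$, where $u$ is an independent standard normal vector. Put $V_0=\sum_iV(Z_i)$ and $S(u)=\|h_u-E_{V_0}h_u\|^2$. By Fubini's theorem we can fix the $Z_i$ so that $S(u)\le C\|h_u-E(h_u\mid\mathcal F)\|^2$ outside a set of $u$ of probability at most $2\delta$. As $S$ is a nonnegative quadratic form, $ES^2\le3(ES)^2$. Hence $ES\le C\kappa^2+(6\delta)^{1/2}ES$. Take $\delta=1/24$ and note that $ES=\|h-E_{V_0}h\|^2$. □

The next lemma is similar in spirit to the inequality of O'Donnell et al. (2005) for Boolean decision trees.

**LEMMA 4.** *Let $B$ be a scalar polynomial of degree at most $p$ with mean zero. For a subspace $V$, put $b(V)=\sup_{v\in V}\|E(B\mid v^TZ)\|$. Then*
$$
\|E(B\mid\mathcal F)\|^2\le C\,E\big[(N+|PZ|^2)^{p-1}b\{V(Z)\}^2\big].
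$$

*Proof of Lemma 4.* Given $\mathcal F_{j-1}$, the variable $E(B\mid\mathcal F_j)$ is a polynomial in $a_j^TZ$ with derivative $a_j^TE(\nabla B\mid\mathcal F_j)$. By the first inequality in (2) and Jensen's inequality,
$$
\|E(B\mid\mathcal F_j)-E(B\mid\mathcal F_{j-1})\|^2\le E\{a_j^TE(\nabla B\mid\mathcal F_j)\}^2\le E\{a_j^TE(\nabla B\mid\mathcal F)\}^2 .
$$
Summing over $j$ gives
$$
\|E(B\mid\mathcal F)\|^2\le E|P\,E(\nabla B\mid\mathcal F)|^2. \tag{5}
$$

Write the Hermite expansion as $B(z)=\sum_{k=1}^pE\,B_k(z+\mathrm iZ',\ldots,z+\mathrm iZ')$, where the $B_k$ are symmetric $k$-linear forms, $Z'$ is standard normal and $\mathrm i^2=-1$. For a unit vector $v$,
$$
\|E(B\mid v^TZ)\|^2=\sum_kk!\,B_k(v,\ldots,v)^2.
$$
By polarization, $|B_k(v_1,\ldots,v_k)|\le Cb(V)\prod_l|v_l|$ whenever all $v_l\in V$.

Now condition on $\mathcal F$, so that $V=V(Z)$ and $x=PZ$ are fixed. All holomorphic moments of positive order of $P^\perp(Z+\mathrm iZ')$ vanish. Hence, for a unit vector $v\in V$,
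$$
v^TE(\nabla B\mid\mathcal F)=\sum_kk\,E_{Z'}B_k(v,x+\mathrm iPZ',\ldots,x+\mathrm iPZ').
$$
Since $\dim V\le N$, the right side is at most $Cb(V)(N+|x|^2)^{(p-1)/2}$ in absolute value. Substitution in (5) proves the lemma. □

**LEMMA 5.** *Let $F$ be a vector of polynomials of degree at most $p$. There are $m\le CN^{p-1}$ inputs $z_i$ such that $V=\sum_iV(z_i)$ satisfies*
$$
\|F-E_VF\|\le\|F-E(F\mid\mathcal F)\|.
$$
*If $F$ is scalar, the same inequality holds for a subspace of dimension at most $CN^{p-1}$.*

*Proof of Lemma 5.* Put $\hat F=E(F\mid\mathcal F)$. Let $h$ be its orthogonal projection on the polynomials of degree at most $p$, and put $\kappa=\|\hat F-h\|$. Then
$$
\|F-\hat F\|^2=\|F-h\|^2+\kappa^2,\qquad\|h-E(h\mid\mathcal F)\|\le\kappa .
$$
Lemma 3 provides $V_0$ with $\|h-E_{V_0}h\|\le C\kappa$, and hence $\|\hat F-E_{V_0}\hat F\|\le C\kappa$.

For $V\supset V_0$, put $B=F-E_VF$ and $\Delta(V)=\|B\|^2-\|F-h\|^2$. We must reach $\Delta(V)\le\kappa^2$. As $B$ is a polynomial of degree at most $p$,
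$$
\|B\|^2=\langle B,F\rangle=\langle B,F-h\rangle+\langle B,\hat F\rangle,
$$
and so $\Delta(V)\le2\langle B,\hat F\rangle$.

Let $Z'$ be an independent copy of $Z$, and put $\tilde Z=P_{V_0}Z+P_{V_0}^\perp Z'$. The vectors $Z$ and $\tilde Z$ are conditionally independent given $P_{V_0}Z$, and $E_{V_0}B=0$. Therefore
$$
\langle B(Z),\hat F(\tilde Z)\rangle=0,\qquad\|\hat F(Z)-\hat F(\tilde Z)\|^2=2\|\hat F-E_{V_0}\hat F\|^2\le C\kappa^2 .
$$
Running the rule first on $Z$ and then on $\tilde Z$ defines a rule of length $2N$ for $(Z,Z')$. Its $\sigma$-field $\mathcal G$ determines $\hat F(Z)-\hat F(\tilde Z)$, so
$$
\Delta(V)\le C\kappa\,\|E(B\mid\mathcal G)\|. \tag{6}
$$

Every linear form in the span of the doubled rule is $v^TZ+v'^T\tilde Z$ with $v\in V(Z)$. For fixed $v$ and $v'$, this form is a function of $P_{V_0}Z$, $v^TZ$ and $Z'$. It therefore explains no more of any coordinate of $B$ than does the projection of $Z$ on $V+\mathrm{span}(v)$. Applying Lemma 4 to each coordinate and summing gives
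$$
\|E(B\mid\mathcal G)\|^2\le CN^{p-1}\sup_{V'}\|E_{V'}B\|^2. \tag{7}
$$
Here $V'$ ranges over the spaces $V+V(z)$. In the scalar case it suffices to let it range over the spaces $V+\mathrm{span}(v)$ with $v\in\bigcup_zV(z)$.

We finish with the usual analysis of a greedy algorithm (Barron et al., 2008). If $\kappa=0$, then (6) already gives $\Delta(V_0)\le0$. Otherwise choose $V'$ attaining at least half the supremum in (7). Since $\Delta(V')=\Delta(V)-\|E_{V'}B\|^2$, (6) and (7) show that, when $\Delta(V)>0$,
$$
\Delta(V')\le\Delta(V)-\Delta(V)^2/(C\kappa^2N^{p-1}).
$$
As long as $\Delta$ stays positive, each such step increases $1/\Delta$ by at least $1/(C\kappa^2N^{p-1})$. Starting from $V_0$, we reach $\Delta\le\kappa^2$ within $CN^{p-1}$ steps. □

### A2. *Proofs of the theorems*

*Proof of Theorem 1.* Suppose first that $\mathcal D$ uses only finitely many possible times. Attach an independent error $\varepsilon_{tj}$ to each possible time $t$ and each $j\le N$, to be used if $T_j=t$. This leaves the law of the data unchanged. The variables $X^c(t)+\varepsilon_{tj}$ are linear forms in a finite standard normal vector $Z$, and $\mathcal D$ becomes a rule. Replacing $F$ by $E(F\mid Z)$, a polynomial of degree at most $p$, lowers the errors of all designs based on these variables by the same amount.

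Consider the finite-dimensional Hilbert space of polynomials in $Z$ of degree at most $p$. Define the symmetric operator $\Lambda$ on it by $\langle f,\Lambda f\rangle=\|E(f\mid\mathcal F)\|^2$. For a set $S$ of at most $M=C_pN^p$ pairs $(t,j)$, let $\Pi_S$ be conditional expectation given the corresponding variables.

Every positive semidefinite operator $W$ on this space has the form $\sum_lf_l\otimes f_l$. Each $V(z)$ is spanned by $N$ of the linear forms, so Lemma 5, applied to the vector $(f_l)$, gives
$$
\max_S\mathrm{tr}\{W(\Pi_S-\Lambda)\}\ge0.
$$
By the minimax theorem there is a random $S$ with $E\Pi_S\ge\Lambda$. The times in $S$, counted with multiplicity and padded to length $M$, form the required independent design.

For general $\mathcal D$, let $\mathcal D_n$ round every time to a multiple of $1/n$. Given $X$, the Kullback–Leibler divergence between the laws of $(U_1,\ldots,U_N)$ under the two designs is at most
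$$
\frac{N}{2\sigma^2}\sup_{|s-t|\le1/n}|X(s)-X(t)|^2,
$$
which tends to zero. By Pinsker's inequality and dominated convergence, the mean squared error of every bounded predictor converges. Thus $\limsup_ne(F,\mathcal D_n)\le e(F,\mathcal D)$ for every $F$.

The independent designs $\mathcal D_n'$ are probability measures on $[0,1]^M$ and have a weak limit point $\mathcal D'$. The error of a fixed design is a continuous function of its times. Indeed, it is the residual variance in the regression of $F$ on the monomials of degree at most $p$ in the measurements, whose Gram matrix is continuous and nonsingular. Hence $e(F,\mathcal D')\le e(F,\mathcal D)$ for every $F\in\mathcal P_p$. □

*Proof of Theorem 2.* Put $L=N-K$ and $J=\binom K{p-1}$. Let $\zeta\in\mathbb R^K$ and $\eta\in\mathbb R^J$ be independent standard normal vectors. Let $w(\zeta)\in\mathbb R^J$ list the products of $p-1$ distinct coordinates of $\zeta$, so that $E(ww^T)=I$. Set
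$$
F=J^{-1/2}w(\zeta)^T\eta . \tag{8}
$$
Choose a finite $\epsilon$-net $\mathcal V$ of the unit sphere of $\mathbb R^J$, with $\epsilon^2<\min(\delta,1)$. For $v\in\mathcal V$ and $l\le L$, define
$$
S_{vl}=v^T\eta/L+b(\omega_{vl}-\bar\omega_v),
$$
where the $\omega_{vl}$ are further independent standard normal variables, $\bar\omega_v$ is their average over $l$, and $b^2=\#\mathcal V/\delta$. Let $X$ be a sum of smooth bumps with disjoint supports and heights $a\zeta_k$ and $aS_{vl}$. Since $\sum_lS_{vl}=v^T\eta$ and $\mathcal V$ spans $\mathbb R^J$, all coordinates of $\zeta$ and $\eta$ are integrals of $X$ against smooth functions. Thus $F\in\mathcal P_p$.

The sequential design first measures the $K$ peaks that carry $\zeta$, obtaining an estimate $\hat\zeta$. It then selects $v\in\mathcal V$ closest to $w(\hat\zeta)/|w(\hat\zeta)|$ and measures the $L$ peaks of that group. Their sum, divided by $a$, estimates $v^T\eta$. Multiplying by $J^{-1/2}|w(\hat\zeta)|$ gives a predictor whose mean squared error has upper limit at most $\epsilon^2$ as $a\to\infty$. Fix $a$ so that this error is at most $\delta$.

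For a fixed design of length $M$, disclose $\zeta$ and the exact heights of all bumps that are visited. At most $M/L$ groups are visited completely, and each of these reveals only one linear form in $\eta$. In an incomplete group, the masking terms have covariance matrix at least $(b^2/L)I$, so the group contributes at most $b^{-2}I$ to the conditional precision matrix of $\eta$. The conditional covariance of $\eta$ therefore has trace at least $(J-M/L)/(1+\delta)$. By (8), the error is at least $(1-M/M_0)/(1+\delta)$, which implies the stated bound. □

*Proof of Theorem 3.* The first bound is the scalar part of Lemma 5, with $Z$ the standardized scores and $F$ replaced by $E(F\mid Z)$.

For $p=2$, write $F=\alpha+\beta^TZ+Z^TAZ$ with $A$ symmetric. Condition on the first $N-1$ observations. They determine a subspace $V$, the vector $x=P_VZ$ and the last direction $a=a_N$. Let $Q$ project onto the orthogonal complement of $V+\mathrm{span}(a)$. The conditional expected error of the sequential design is
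$$
|Q(\beta+2Ax)|^2+4|QAa|^2+2|QAQ|^2. \tag{9}
$$
The fixed design $W=V+AV+\mathrm{span}(a)$ has dimension at most $2N-1$ and error
$$
|P_W^\perp\beta|^2+2|A-P_WAP_W|^2.
$$
Since $P_W^\perp\beta=P_W^\perp Q(\beta+2Ax)$, its first term is at most the first term of (9). Put $A'=P_V^\perp AP_V^\perp$ and $W'=W\cap V^\perp$. The symmetric matrix $A-P_WAP_W$ vanishes on $V$, so it equals $A'-P_{W'}A'P_{W'}$. As $a\in W'$,
$$
|A-P_WAP_W|^2\le|A'|^2-(a^TA'a)^2=2|QAa|^2+|QAQ|^2 .
$$
Thus the error of $W$ is at most (9). It remains to choose a history for which (9) does not exceed its mean.

For sharpness, take (8) with $K=N-1$, and let $X$ have the coordinates of $\zeta$ and $\eta$ as its standardized scores. Observing $\zeta$ and then $w(\zeta)^T\eta$ determines $F$. Once $\zeta$ is disclosed, $M$ fixed scores reveal at most $M$ linear forms in $\eta$, leaving error at least $1-M/J$.

Finally, $F=\eta_0+\sum_{k<N}\zeta_k\eta_k$, with independent standard normal variables, is also determined by $N$ sequential scores. Here $E(\nabla F\nabla F^T)=I_{2N-1}$, so the first part of (3) shows that $2N-2$ fixed scores leave error at least $1/2$. □

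*Proof of Theorem 4.* The first Hermite component and the Poincaré inequality, applied to the conditional law of $X$, give
$$
E(\bar g,\Omega\bar g)\le e(F,\mathcal D)\le E(g,\Omega g). \tag{10}
$$
For given times, $h\in L^2[0,1]$ and nonzero $u\in\mathcal H$,
$$
(h,\Omega h)=\min_w\Big[\mathrm{var}\Big\{(h,X)-\sum_jw_jX(T_j)\Big\}+\sigma^2|w|^2\Big]\ge\frac{(h,u)^2}{\|u\|_{\mathcal H}^2+\sigma^{-2}\sum_ju(T_j)^2}, \tag{11}
$$
where the inequality is that of Cauchy and Schwarz.

For the lower limits, add $\lceil N^{1/2}\rceil$ equally spaced measurements to each design. This does not increase the error. Local averages of the added measurements estimate $X$ consistently in $L^2[0,1]$, with convergence of all moments. Hence $\bar g\to g$ in mean square, and almost surely along subsequences. By (10), (11), Fatou's lemma and (A3),
$$
\liminf Ne_{\rm seq}(N)\ge\sigma^2E\sup_{u\in C[0,1]}\frac{(g,u)^2}{\sup_tu^2(t)}=\sigma^2E\Big(\int|g|\Big)^2 .
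$$

For fixed designs, pass to a subsequence along which the empirical distribution of the times converges to some $\nu$. The same argument applies with $\int u^2d\nu$ in the denominator. Let $f$ be the density of the absolutely continuous part of $\nu$. In $L^2(\nu+dt)$, continuous functions approximate the function that equals $g/(f+\epsilon)$ outside a null set carrying the singular part of $\nu$, and zero on that set. The supremum is thus at least $\int g^2/(f+\epsilon)$. Since $\int f\le1$, the Cauchy–Schwarz inequality and $\epsilon\to0$ give the lower limit $\sigma^2\{\int(Eg^2)^{1/2}\}^2$.

For the upper limits, let $f\ge c>0$ be a probability density. Divide $[0,1]$ into $N$ intervals of $f$-probability $1/N$, and draw $T_j$ independently from the density $Nf$ on the $j$th interval. In (11) use $w_j=h(T_j)/\{Nf(T_j)\}$. Then $E|w|^2=N^{-1}\int h^2/f$.

The expected variance term in (11) is $N^{-1}$ times the squared $L^2(f\,dt)$ distance between the Hilbert space valued function $t\mapsto h(t)X^c(t)/f(t)$ and its interval averages. This distance tends to zero, because the intervals have length at most $1/(cN)$. It is also bounded by a multiple of $(h,h)^{1/2}$ that does not depend on $N$. By (10) and dominated convergence,
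$$
\limsup Ne(F,\mathcal D)\le\sigma^2E\int g^2/f. \tag{12}
$$
For fixed designs, take $f$ proportional to $(Eg^2)^{1/2}+\epsilon$ and let $\epsilon\to0$.

For sequential designs, begin with $N_0$ equally spaced measurements, yielding the conditional mean $g_0$ of $g$. Then use $f=(1-c)|g_0|/\int|g_0|+c$, or $f=1$ if $g_0=0$. The bound (12) still holds. By Minkowski's and Jensen's inequalities,
$$
\Big(E\int g^2/f\Big)^{1/2}\le\Big\{\frac{E(\int|g|)^2}{1-c}\Big\}^{1/2}+\Big\{\frac{E\int(g-g_0)^2}{c}\Big\}^{1/2}.
$$
Let $N_0\to\infty$ and then $c\to0$.

When $p=2$, $g(t)$ is normal. For a standard normal $\zeta$ with density $\varphi$, the ratio $E|a+\zeta|/(1+a^2)^{1/2}$ is increasing in $a\ge0$, because its derivative has the sign of $2\int_0^a\varphi-2a\varphi(a)$. Thus $E|g(t)|\ge\{2Eg^2(t)/\pi\}^{1/2}$, and Jensen's inequality gives the bound $\pi/2$.

For sharpness, let $X$ have covariance $\exp\{-(s-t)^2/\ell^2\}$, which satisfies (A3). Let $F$ be the sum of the squared integrals of $X^c$ over $K$ equal subintervals. As $\ell\to0$, the standardized integrals become independent, and the ratio of the two limits tends to $K^2/\{K+2K(K-1)/\pi\}$. This tends to $\pi/2$ as $K\to\infty$. □
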